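\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[The empirical sliced Wasserstein rate]{A short proof of the empirical rate for the sliced Wasserstein distance on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Han proved that a probability measure on a separable Hilbert space with a finite moment of order $s>2p$ is approximated by its empirical measure at the rate $n^{-1/(2p)}$ in the sliced $p$-Wasserstein distance. We give a short self-contained proof, with an explicit constant. One application of the triangle inequality in $L^p$ takes the place of the weighted transport inequality or the multiscale coupling behind earlier proofs. We also show that the accompanying criterion for narrow convergence fails as stated, and we prove a corrected version.
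\end{abstract}

\maketitle

\section{Introduction}

Fix $p\in[1,\infty)$ and a real separable Hilbert space $X$. Write $\mathcal P_p(X)$ for the set of Borel probability measures $\mu$ on $X$ such that
\[
M_p(\mu):=\int_X\|x\|^p\,\mu(\dd x)<\infty .
\]
Two such measures are at Wasserstein distance
\[
W_p(\mu,\nu)=\Big(\inf_{\pi\in\Pi(\mu,\nu)}\int_{X\times X}\|x-y\|^p\,\pi(\dd x,\dd y)\Big)^{\frac1p},
\]
where $\Pi(\mu,\nu)$ consists of the probability measures on $X\times X$ with marginals $\mu$ and $\nu$.

Empirical measures can converge slowly in $W_p$ when the dimension is large~\cite{FG15}, and only logarithmically fast on natural classes of infinite dimensional laws~\cite{Lei20}. The sliced Wasserstein distance, which averages over one dimensional projections~\cite{BRPP15}, has dimension-free rates on $\R^d$~\cite{NDC20,MBW22}. Han~\cite{Han23} introduced a version $SW_p^\gamma$ of it on $X$, and Wang~\cite{Wan26} has since studied it on Banach spaces. The main quantitative theorem of~\cite{Han23}, Theorem~4.1 there, says that the empirical measure $\mu^n$ of any $\mu\in\mathcal P_s(X)$ with $s>2p$ satisfies
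\begin{equation}\label{eq: han}
\E\, SW_p^\gamma(\mu^n,\mu)\le C\big(p,s,M_s(\mu)\big)\,n^{-\frac1{2p}} .
\end{equation}

The purpose of this paper is to give a simpler proof of~\eqref{eq: han}, for all $p\ge1$ and all $s>2p$; see Theorem~\ref{thm: empirical}. For $p=1$ there is a classical argument~\cite{BGM99,BL19}: write the distance between two quantiles as an integral of indicators, and bound the mean of each indicator by a binomial standard deviation. For $p>1$ and unbounded support, the proofs known to us need a further transport estimate. This is either a weighted inequality, which enters~\cite{Han23} through a theorem of Bobkov and Ledoux~\cite{BL19}, or the dyadic coupling of Fournier and Guillin~\cite{FG15}. We observe that no further transport estimate is needed. An indicator equals its own $p$-th power, so the classical argument runs in $L^p$ just as it does in $L^1$. The exponent $\frac1{2p}$ and the condition $s>2p$ then come out of the same integral. Subsection~\ref{subsec: comparison} compares the proofs and records the origin of each ingredient.

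The other principal statement of~\cite{Han23}, Theorem~3.4 there, asserts that convergence in $SW_p^\gamma$ with bounded $p$-th moments implies narrow convergence. In infinite dimensions this is false, see Example~\ref{eg: counterexample}, which is why we take~\eqref{eq: han} as the main theorem. Theorem~\ref{thm: narrow} gives two ways to repair the statement.

The paper is organized as follows. Section~\ref{sec: def} recalls the sliced distance, Section~\ref{sec: narrow} treats narrow convergence, and Section~\ref{sec: empirical} proves~\eqref{eq: han}. That proof uses none of the lemmas or theorems preceding it, so the reader may go to it directly from Definition~\ref{def: sw}.

\subsection{Notation}
Let $S=\{\theta\in X:\|\theta\|=1\}$. For a real random variable $Z$ we put $\|Z\|_p=(\E|Z|^p)^{1/p}$.

\textit{Projected measure:} for $\theta\in S$, $\hat\mu_\theta$ is the image of $\mu$ under $x\mapsto\langle\theta,x\rangle$.

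\textit{Characteristic functional:} $\varphi_\mu(\xi)=\int_X e^{i\langle\xi,x\rangle}\mu(\dd x)$ for $\xi\in X$.

\textit{Empirical measure:} $\mu^n=\frac1n\sum_{k=1}^n\delta_{X_k}$, where $X_1,\dots,X_n$ are independent with law $\mu$. General sequences of measures carry a lower index.

\section{The sliced distance on $\mathcal P_p(X)$}\label{sec: def}

Throughout, $\gamma_S$ is a finite nonzero Borel measure on $S$, and $\sigma=\gamma_S/\gamma_S(S)$. This includes the Gaussian surface measures used in~\cite{Han23}.

\begin{definition}[\cite{Han23}]\label{def: sw}
For $\mu,\nu\in\mathcal P_p(X)$, set
\[
SW_p^\gamma(\mu,\nu)=\Big(\int_S W_p^p(\hat\mu_\theta,\hat\nu_\theta)\,\sigma(\dd\theta)\Big)^{\frac1p}.
\]
\end{definition}

We recall from~\cite{Han23} why this makes sense. The image of $\mu$ under $x\mapsto(\langle\theta,x\rangle,\langle\theta',x\rangle)$ is a coupling which shows that $W_p(\hat\mu_\theta,\hat\mu_{\theta'})\le\|\theta-\theta'\|M_p(\mu)^{1/p}$. Hence $w(\theta):=W_p(\hat\mu_\theta,\hat\nu_\theta)$ satisfies
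\begin{equation}\label{eq: lip}
|w(\theta)-w(\theta')|\le L\|\theta-\theta'\|,\qquad L:=M_p(\mu)^{\frac1p}+M_p(\nu)^{\frac1p},
\end{equation}
and so it is continuous and bounded on $S$. Symmetry and the triangle inequality for $SW_p^\gamma$ are inherited from $W_p$ and $L^p(\sigma)$. In particular, moving each sample point by at most $\varepsilon$ changes $SW_p^\gamma(\mu^n,\mu)$ by at most $\varepsilon$, so this quantity is a random variable.

We call $\gamma_S$ \emph{strictly positive} if it charges every set $B(\theta,r)=\{\theta'\in S:\|\theta'-\theta\|<r\}$ with $\theta\in S$ and $r>0$. The next lemma follows the averaging argument in the proof of~\cite[Theorem~2.1]{Wan26}.

\begin{lemma}\label{lem: char}
Let $\gamma_S$ be strictly positive, let $\mu,\nu\in\mathcal P_p(X)$, and let $L$ be as in~\eqref{eq: lip}. For $\theta\in S$, $t\ge0$ and $r>0$,
\[
|\varphi_\mu(t\theta)-\varphi_\nu(t\theta)|\le t\Big(Lr+\sigma(B(\theta,r))^{-\frac1p}\,SW_p^\gamma(\mu,\nu)\Big).
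\]
Consequently $SW_p^\gamma$ is a distance on $\mathcal P_p(X)$.
\end{lemma}

\begin{proof}
Since $y\mapsto e^{ity}$ is $t$-Lipschitz, the left side is at most $t\,w(\theta)$. By~\eqref{eq: lip} we have $w(\theta)\le Lr+\inf_{B(\theta,r)}w$, and the infimum is at most the $L^p$ average of $w$ over $B(\theta,r)$. This proves the inequality. If $SW_p^\gamma(\mu,\nu)=0$, then letting $r\to0$ gives $\varphi_\mu=\varphi_\nu$, hence $\mu=\nu$.
\end{proof}

\section{Narrow convergence in $\mathcal P_p(X)$}\label{sec: narrow}

In this section $X$ is infinite dimensional, with orthonormal basis $(e_k)_{k\ge1}$. As in~\cite[Definition~3.1]{Han23}, narrow convergence of $\mu_n$ to $\mu$ means that $\int f\,\dd\mu_n\to\int f\,\dd\mu$ for all bounded continuous $f:X\to\R$. The following example is a bounded variant of~\cite[Example~3.7]{Han23}.

\begin{example}\label{eg: counterexample}
Take $\mu_n=\delta_{e_n}$ and $\mu=\delta_0$. Then $M_p(\mu_n)=1$, and by Bessel's inequality and dominated convergence,
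\[
SW_p^\gamma(\mu_n,\mu)^p=\int_S|\langle\theta,e_n\rangle|^p\,\sigma(\dd\theta)\longrightarrow0 .
\]
However, $f(x)=\min\{1,\|x\|\}$ has integral $1$ under each $\mu_n$ and integral $0$ under $\mu$. Thus~\cite[Theorem~3.4]{Han23} fails, even for measures on the closed unit ball.
\end{example}

The step that breaks down in~\cite{Han23} is the last one, since pointwise convergence of characteristic functionals does not imply narrow convergence on $X$. One can either restrict the test functions or assume more about the moments.

\begin{theorem}\label{thm: narrow}
Let $\gamma_S$ be strictly positive, and let $\mu_n,\mu\in\mathcal P_p(X)$ satisfy $SW_p^\gamma(\mu_n,\mu)\to0$ and $K:=\sup_nM_p(\mu_n)<\infty$.
\begin{enumerate}[(i)]
\item If $f$ is bounded and continuous for the weak topology of $X$, then $\int f\,\dd\mu_n\to\int f\,\dd\mu$.
\item If $M_p(\mu_n)\to M_p(\mu)$, then $\mu_n\to\mu$ narrowly.
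\end{enumerate}
\end{theorem}

The ingredients are known. Convergence of the finite dimensional marginals is contained in~\cite[Theorem~2.1]{Wan26}, and for criteria of the kind used to go further see~\cite{Bau99} and~\cite[Section~5.1]{AGS08}. We give a direct proof.

\begin{proof}[Proof of Theorem~\ref{thm: narrow}]
Letting $n\to\infty$ and then $r\to0$ in Lemma~\ref{lem: char} shows that $\varphi_{\mu_n}\to\varphi_\mu$ pointwise. Let $P_k$ be the orthogonal projection onto the span of $e_1,\dots,e_k$, and let $f$ be bounded and continuous. L\'evy's continuity theorem in $\R^k$ gives $\int f\circ P_k\,\dd\mu_n\to\int f\circ P_k\,\dd\mu$, and the last integral tends to $\int f\,\dd\mu$ as $k\to\infty$. So $\int f\,\dd\mu_n\to\int f\,\dd\mu$ as soon as
\begin{equation}\label{eq: tail}
\lim_{k\to\infty}\limsup_{n\to\infty}\int_X|f-f\circ P_k|\,\dd\mu_n=0 .
\end{equation}

(i) Since $\mu_n(\|x\|>R)\le KR^{-p}$, it suffices to show that $f\circ P_k\to f$ uniformly on balls. If not, there are $k_j\to\infty$ and a bounded sequence $(x_j)$ with $\inf_j|f(x_j)-f(P_{k_j}x_j)|>0$. Along a subsequence, $x_j$ converges weakly to some $x$. So does $P_{k_j}x_j$, because $\langle P_{k_j}x_j,y\rangle=\langle x_j,P_{k_j}y\rangle\to\langle x,y\rangle$ for every $y$. This contradicts the weak continuity of $f$.

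(ii) Put $h_k(x)=\|x\|^p-\|P_kx\|^p\ge0$. Convergence of the marginals gives $\liminf_n\int\|P_kx\|^p\,\dd\mu_n\ge\int\|P_kx\|^p\,\dd\mu$. Hence $\limsup_n\int h_k\,\dd\mu_n\le\int h_k\,\dd\mu$, which tends to $0$ as $k\to\infty$. For $0<\varepsilon<R$ let
\[
c=\min_{\varepsilon\le a\le R}\big(a^p-(a^2-\varepsilon^2)^{\frac p2}\big)>0 .
\]
By Pythagoras' theorem, $h_k(x)\ge c$ whenever $\|x\|\le R$ and $\|x-P_kx\|\ge\varepsilon$. Therefore
\[
\mu_n(\|x-P_kx\|\ge\varepsilon)\le KR^{-p}+c^{-1}\int_X h_k\,\dd\mu_n .
\]
Letting $n$, $k$ and $R$ tend to infinity in this order, and then $\varepsilon\to0$, we obtain~\eqref{eq: tail} for all bounded Lipschitz $f$. These functions determine narrow convergence.
\end{proof}

\section{Approximation by empirical measures}\label{sec: empirical}

We now come to the main theorem. Strict positivity of $\gamma_S$ is not required here.

\begin{theorem}\label{thm: empirical}
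Let $p\ge1$, $s>2p$ and $\mu\in\mathcal P_s(X)$. For every $n\ge1$,
\begin{equation}\label{eq: rate}
\E\,SW_p^\gamma(\mu^n,\mu)\le\big\|SW_p^\gamma(\mu^n,\mu)\big\|_p\le\frac{2s}{s-2p}\,M_s(\mu)^{\frac1s}\,n^{-\frac1{2p}} .
\end{equation}
\end{theorem}

We use the triangle inequality of $L^p$ in its integral form (Minkowski's inequality, \cite[6.19]{Fol99}): if $(D_t)_{t\in\R}$ is a jointly measurable family of nonnegative random variables, then
\begin{equation}\label{eq: minkowski}
\Big\|\int_\R D_t\,\dd t\Big\|_p\le\int_\R\|D_t\|_p\,\dd t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm: empirical}]
Draw a direction $\theta$ with law $\sigma$ and a uniform variable $U$ on $(0,1)$, independently of each other and of the sample. Let
\[
F(t)=\mu\{x:\langle\theta,x\rangle\le t\},\qquad F_n(t)=\frac1n\sum_{k=1}^n\one_{\{\langle\theta,X_k\rangle\le t\}}
\]
be the distribution functions of $\hat\mu_\theta$ and $\hat\mu^n_\theta$. Their $U$-quantiles $Y=\min\{t:F(t)\ge U\}$ and $Y_n=\min\{t:F_n(t)\ge U\}$ satisfy
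\begin{equation}\label{eq: quantile}
Y\le t\iff U\le F(t),\qquad Y_n\le t\iff U\le F_n(t).
\end{equation}
Thus they are random variables and, given $\theta$ and the sample, their laws are $\hat\mu_\theta$ and $\hat\mu^n_\theta$. By the definitions of $W_p$ and $SW_p^\gamma$, it follows that $\|SW_p^\gamma(\mu^n,\mu)\|_p\le\|Y_n-Y\|_p$.

Now write
\[
|Y_n-Y|=\int_\R D_t\,\dd t,\qquad D_t:=\big|\one_{\{Y_n\le t\}}-\one_{\{Y\le t\}}\big| .
\]
By~\eqref{eq: quantile}, $D_t$ is the indicator that $U$ falls between $F_n(t)$ and $F(t)$. Given $\theta$, the variable $nF_n(t)$ is binomial with parameters $n$ and $F(t)$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq: level}
\|D_t\|_p^{2p}=\big(\E|F_n(t)-F(t)|\big)^2\le\frac{\E\big[F(t)(1-F(t))\big]}{n}\le\frac{\mu(\|x\|\ge|t|)}{n}.
\end{equation}
The last step holds because $\mu(\|x\|\ge|t|)$ bounds $F(t)$ when $t<0$, and bounds $1-F(t)$ when $t\ge0$. Put $m=M_s(\mu)^{1/s}$. Then~\eqref{eq: minkowski}, \eqref{eq: level} and Markov's inequality give
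\[
\|Y_n-Y\|_p\le\int_\R\|D_t\|_p\,\dd t
\le n^{-\frac1{2p}}\int_\R\min\Big\{1,\frac m{|t|}\Big\}^{\frac s{2p}}\dd t
=\frac{2s}{s-2p}\,m\,n^{-\frac1{2p}} .\qedhere
\]
\end{proof}

The two-sample estimate~\cite[Corollary~4.3]{Han23} follows by the triangle inequality for $SW_p^\gamma$.

\begin{corollary}
Let $s>2p$, and let $\mu^n$ and $\nu^\ell$ be empirical measures of $\mu,\nu\in\mathcal P_s(X)$. Then
\[
\E\big|SW_p^\gamma(\mu^n,\nu^\ell)-SW_p^\gamma(\mu,\nu)\big|
\le\frac{2s}{s-2p}\Big(M_s(\mu)^{\frac1s}n^{-\frac1{2p}}+M_s(\nu)^{\frac1s}\ell^{-\frac1{2p}}\Big).
\]
\end{corollary}

\begin{remark}
The usual two-point example (see~\cite{FG15}) shows that the exponent is optimal when $\gamma_S$ is strictly positive. Take $e\in S$ and $\mu=\frac12(\delta_0+\delta_e)$. Then
\[
SW_p^\gamma(\mu^n,\mu)^p=\big|\mu^n(\{e\})-\tfrac12\big|\int_S|\langle\theta,e\rangle|^p\,\sigma(\dd\theta),
\]
and the central limit theorem gives $\liminf_n n^{1/(2p)}\,\E\,SW_p^\gamma(\mu^n,\mu)>0$.
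\end{remark}

\subsection{Comparison to earlier proofs}\label{subsec: comparison}

For measures supported in a set of diameter $R$, the bound $|x-y|^p\le R^{p-1}|x-y|$ reduces the problem to $p=1$. The difficulty in Theorem~\ref{thm: empirical} is to treat $p>1$ and unbounded support together. We know of two earlier ways to do so.

\emph{The weighted inequality.} The proof in~\cite{Han23} quotes~\cite[Theorem~7.16]{BL19}, and Wang~\cite{Wan26} also refers to~\cite{BL19} for independent samples. That theorem rests on the following bound, usually attributed to Ebralidze, for laws $\alpha,\beta$ on $\R$ with distribution functions $F,G$:
\begin{equation}\label{eq: weighted}
W_p^p(\alpha,\beta)\le p2^{p-1}\int_\R|t|^{p-1}|F(t)-G(t)|\,\dd t .
\end{equation}
To prove~\eqref{eq: weighted}, one introduces the signed power $\psi(x)=\operatorname{sgn}(x)|x|^p$ and checks, separately for equal and opposite signs, that $|x-y|^p\le2^{p-1}|\psi(x)-\psi(y)|$. One then applies the formula for $W_1$ to the images of $\alpha$ and $\beta$ under $\psi$, and changes variables back. The variance bound, the tail estimate and the integration over directions come after this. It is the shortest earlier route that we know.

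\emph{The multiscale coupling.} The rates in~\cite[Corollary~2]{NDC20} and~\cite[Lemma~4.1]{Tra26} come from the one dimensional case of~\cite[Theorem~1]{FG15}. There the space is cut into dyadic shells, a coupling is built on a tree of dyadic cells in each shell, and a sum over shells and scales is estimated. This is longer, but it also gives rates for $p<s<2p$.

The proof of Theorem~\ref{thm: empirical} keeps only the steps that are already present for $p=1$, namely the quantile coupling, the binomial variance and Markov's inequality~\cite{BGM99,BL19}. It has no change of variables, no comparison of cost functions and no decomposition into scales. Nor does it use the optimality of the quantile coupling.

Writing a function as an integral of indicators and applying~\eqref{eq: minkowski} is an old device. It is the usual proof of the Lorentz space embedding $L^{p,1}\subset L^p$, and it appears in the derivation of the Sobolev inequality from the isoperimetric inequality that goes back to Federer and Fleming~\cite{FF60} and to Maz'ya. Our contribution is to apply it to the quantile coupling, which makes~\eqref{eq: weighted} unnecessary. We have not seen the rate derived in this way.

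The weighted inequality remains the finer tool for questions beyond~\eqref{eq: han}. With the same tail estimate, it gives the factor $2\big(\frac{s}{s-2p}\big)^{1/p}$ in place of $\frac{2s}{s-2p}$ in~\eqref{eq: rate}, which is smaller when $p>1$. The hypotheses, the rate and the parameters on which the constant depends are the same in Theorem~\ref{thm: empirical} as in~\cite[Theorem~4.1]{Han23}.

\end{document}
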